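\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,float}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Split}{\textsc{Split}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\im}{Im}

\title{A Nearly Quadratic Randomized Algorithm for\\ Decomposing Permutation Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized algorithm which, from $r$ generators of any permutation group on $N$ points, computes a complete orthonormal symmetry-adapted basis of $\C^N$ to accuracy $\eps$ in $(N^2+rN)\operatorname{polylog}(rN/\eps)$ bit operations.
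Up to the logarithmic factor, this is the cost of reading the input and writing out the basis.
Earlier general methods cost at least as much as matrix multiplication.
In the same time we find a complex orthonormal eigenbasis, with backward error $\eps$, of any undirected graph given together with generators of a vertex-transitive group of automorphisms.
We also approximate all irreducible unitary representations of a finite group in time nearly linear in its multiplication table.
\end{abstract}

\section{Introduction}
A group $G$ of permutations of an $N$-element set $X$ acts on $\C^X$, and this space is an orthogonal sum of irreducible representations.
A \emph{symmetry-adapted basis} is an orthonormal basis which exhibits this sum, with equivalent summands carrying identical matrices.
In this work, we show that such a basis can be computed for every permutation group in about the time needed to write it down.
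Given $r$ generators and an accuracy $\eps$, our algorithm uses $\tO(N^2+rN)$ bit operations and succeeds with probability at least $1-1/N$ (Theorem~\ref{thm:main}).
Here $\tO$ hides a fixed power of $\log(rN/\eps)$.
The order of $G$ may be as large as $N!$, and nothing about its structure or characters needs to be known.

If $G$ is transitive, the same time suffices to diagonalize, with backward error $\eps$, any Hermitian matrix of norm at most one which commutes with $G$ (Theorem~\ref{thm:graph}).
This covers every vertex-transitive graph, sparse or dense, once a transitive group is supplied.
Applied to the regular action, the algorithm approximates all irreducible representations of a group of order $N$ from its multiplication table in time $\tO(N^2)$ (Corollary~\ref{cor:irreps}).

The decomposition of $\C^X$ is the basic step in the spectral analysis of Diaconis \cite{diaconis}.
Maslen, Orrison, and Rockmore \cite{mor} project a single vector onto the isotypic components by Lanczos iteration, given suitable separating operators.
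Fast Fourier transforms for large classes of groups, such as those of \cite{umans,cheng}, treat the representations as precomputed.
Abascal, Bah, Banuelos, Uminsky, and Vasquez \cite{abascal} drew attention to the cost of producing the whole basis.
For $S_n$ acting on $k$-sets, where the basis is an eigenbasis of the Johnson graph, they obtained $O(k^2N^2)$ operations from the formulas of Filmus \cite{filmus}.
Iglesias and Natale \cite{iglesias} factored the same basis into sparse matrices.
These results depend on the representation theory of $S_n$, and they raise the question of which actions admit a nearly quadratic algorithm. We show that all of them do.

General decomposition algorithms go back to Dixon \cite{dixon}, with polynomial bounds due to Babai and R\'onyai \cite{br} and Babai and Friedl \cite{bf}; see \cite{kornyak,hp} for later methods.
For supersolvable groups, Baum and Clausen \cite{bc} construct the irreducible representations very quickly.
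The general method closest to ours is that of Murota, Kanno, Kojima, and Kojima \cite{murota}, who diagonalize a generic element of a matrix algebra and link its eigenspaces by other elements.
Combined with fast dense diagonalization \cite{banks,shah}, methods of this kind cost $N^{\omega+o(1)}$ at best, where $\omega$ is the exponent of matrix multiplication.
The smallest bound announced for it is $\omega\le 9/4$ \cite{openai}.

We keep the outline of \cite{murota} but never diagonalize a dense $N\times N$ matrix.
Our main step is to construct, for every $G$, a Hermitian element of the group algebra which can be applied in nearly linear time and whose eigenvalues are spread out down to the scale of their average spacing (Theorem~\ref{thm:sep}).
This holds within each irreducible representation and across all of them, although the element uses only polylogarithmically many random permutations.
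The power of the logarithm in our bounds is very large, so the result is an asymptotic one.

\section{An Adapted Basis for Permutation Representations}
We identify $g\in G$ with the matrix given by $(gf)(x)=f(g^{-1}x)$.
Put $\ell=\lceil\log_2N\rceil$.
We assume that $N$ exceeds a suitable absolute constant. For smaller $N$, one adds fixed points to $X$ and discards them at the end.
The letter $C$ denotes absolute constants, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.
Intervals are closed.
Time is counted in bit operations on a random access machine, and random real numbers are generated only to the precision at which they are read.

\begin{definition}
An orthonormal basis $\{\psi_{\rho,j,a}: j\le d_\rho,\ a\le m_\rho\}$ of $\C^X$ is \emph{adapted} if the $\rho$ are pairwise inequivalent irreducible unitary matrix representations, of degrees $d_\rho$, and
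\[g\,\psi_{\rho,j,a}=\sum_i\rho(g)_{ij}\,\psi_{\rho,i,a}\qquad(g\in G).\]
\end{definition}

Only representations with $m_\rho\ge1$ are considered, so $\sum d_\rho\le\sum d_\rho m_\rho=N$.
Let $\cA$ be the linear span of the matrices $g\in G$.
An element $M\in\cA$ acts on $\C^X\cong\bigoplus\C^{d_\rho}\otimes\C^{m_\rho}$ as $\bigoplus M_\rho\otimes I$.
We call the $M_\rho$ its \emph{blocks}. Every choice of blocks gives an element of $\cA$.
When we count eigenvalues of $M$, we count them on $\cV=\bigoplus\C^{d_\rho}$, so that the multiplicities $m_\rho$ are ignored.

\begin{lemma}\label{lem:eval}
Let $G$ be transitive, let $x\in X$, and let $\Phi$ be the $d_\rho\times m_\rho$ matrix with entries $\psi_{\rho,j,a}(x)$.
Then $\Phi^*\Phi=(d_\rho/N)I$. In particular, $m_\rho\le d_\rho$.
\end{lemma}
\begin{proof}
The matrix $\sum_j\psi_{\rho,j,a}\psi_{\rho,j,c}^*$ commutes with $G$, so its diagonal is constant.
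Its trace is $d_\rho$ if $a=c$ and zero otherwise, and its $(x,x)$ entry is $(\Phi^*\Phi)_{ca}$.
\end{proof}

\begin{definition}
An element $M\in\cA$ is \emph{fast} if, for every orbit $O$ and every $v\in\C^O$ with $\|v\|\le1$, we can compute $Mv$ to within $2^{-\beta}$ in time $|O|\poly(\ell,\beta)$.
\end{definition}

\begin{definition}
Put $b=\ell^{117}$ and $\gamma=N^{-60\ell^{100}}$.
A Hermitian $H\in\cA$ with $\|H\|\le1$ is \emph{separating} if
\begin{itemize}
\item[(S1)] its $\sum d_\rho$ eigenvalues are pairwise at least $\gamma$ apart,
\item[(S2)] for each $\rho$, every interval of length $1/d_\rho$ contains at most $b$ eigenvalues of $H_\rho$, and
\item[(S3)] every interval of length $1/N$ contains at most $b$ eigenvalues of $H$.
\end{itemize}
\end{definition}

Note that $b$ and $\log(1/\gamma)$ are polynomial in $\ell$.
After an example, the rest of this section constructs a fast separating element.

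\subsection{Example for $J(4,2)$}
Let $S_4$ act on the $2$-subsets of $\{1,2,3,4\}$, and let $x_i$ be the function indicating that a subset contains $i$.
The element
\[H=(1\,3)+(2\,3)+2\big[(1\,4)+(2\,4)+(3\,4)\big]\]
has blocks with spectra $\{8\}$, $\{0,3,5\}$, and $\{-1,1\}$.
The function $u=x_1+x_2+x_3-3x_4$ has eigenvalue $0$.
If we apply a second element of $\cA$ to $u$ and split the result into eigenvectors of $H$, we get
\[(1\,4)\,u=-\tfrac13u-\tfrac23(x_1+x_2-2x_3)-2(x_1-x_2).\]
The three terms have eigenvalues $0$, $3$, and $5$.
Thus one splitting shows which eigenvalues share a block and produces an orthogonal basis of an irreducible summand. Here it is the basis tabulated in \cite{abascal}.
In general, condition (S2) will let us split at a nearly linear cost per vector produced.

\subsection{Random Elements of $G$}
We use two inequalities of Tropp \cite{tropp} for $n\times n$ matrices.
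The \emph{Azuma inequality} says that a sum of $k$ martingale differences, each of norm at most $a$, has norm at least $u$ with probability at most $2n\exp(-u^2/8ka^2)$.
The \emph{Chernoff inequality} concerns a sum of independent positive semidefinite matrices, each of norm at most $a$. If the mean of the sum is $\succeq\mu I$, then the sum is $\succeq\mu I/2$ except with probability $n\exp(-\mu/8a)$.

\begin{definition}
A random $g\in G$ is \emph{pair-uniform} if, for all $x,x',y,y'\in X$, the probability that $gx=y$ and $gx'=y'$ is within $N^{-10}$ of its value for a uniform element of $G$.
A \emph{lazy step} on a list $S$ of elements is the identity with probability $1/2$, and is otherwise $h^{\pm1}$ for a uniform $h\in S$ and a uniform sign.
\end{definition}

The next proof starts from the random subproducts of \cite{bcfls}. It then alternates powering and sparsification, in the spirit of \cite{rv}.

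\begin{theorem}\label{thm:pairs}
With $\tO(N+r)$ group operations we can find a list $S$ of $\poly(\ell)$ elements such that, except with probability $N^{-10}$ over $S$, the product of $\ell^2$ lazy steps on $S$ is pair-uniform.
\end{theorem}
\begin{proof}
A random subproduct $g_1^{e_1}\cdots g_r^{e_r}$ of the generators, with uniform $e_i\in\{0,1\}$, avoids any given proper subgroup with probability at least $1/2$ \cite{bcfls}.
Form $S$ by adding $\ell^2$ random subproducts one at a time.
If an orbit of $\langle S\rangle$ on $X^2$ is not yet a $G$-orbit, its setwise stabilizer is proper, so the next subproduct merges it with another such orbit with probability at least $1/2$.
The expected number of these orbits falls by a factor $3/4$ at each step. None remains at the end, except with probability $N^2(3/4)^{\ell^2}$.

Let $G$ act on the functions on $X^2$ which sum to zero on each orbit. On this space put
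\[L=\frac1{4|S|}\sum_{h\in S}(1-h)^*(1-h).\]
Then $0\preceq L\preceq I$, and a lazy step has mean $I-L$.
A real unit vector in this space has an entry of modulus at least $1/N$, joined to an entry of the opposite sign by a simple path of fewer than $N^2$ steps.
By Cauchy--Schwarz, $L\succeq I/(4|S|N^4)$.

We now improve this gap.
Let $g=h_1\cdots h_N$ be a product of $N$ lazy steps, and put
\[Q=\min(NL,1)^{-1/2},\qquad Y=Q(1-g)^*(1-g)Q.\]
Since $1-(1-x)^N\ge\frac12\min(Nx,1)$ on $[0,1]$, we have $\E Y\succeq I$.
Let $\Pi$ be the spectral projection of $L$ for $[0,1/N]$. Then $\|(1-g)Q(I-\Pi)\|\le2$, and
\[(g-1)Q\Pi=\sum_{i=1}^Nh_1\cdots h_{i-1}(h_i-1+L)Q\Pi-\sum_{i=1}^Nh_1\cdots h_{i-1}LQ\Pi.\]
We have $\|LQ\Pi\|\le1/N$ and $\|(h_i-1)Q\Pi\|^2\le4|S|\,\|\Pi QLQ\Pi\|\le4|S|/N$.
So the second sum has norm at most $1$, and the first is a martingale with differences of norm at most $3\sqrt{|S|/N}$.
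By the Azuma inequality, $\|Y\|\le4|S|\ell^2$ except with probability $e^{-\ell^2/C}$.
As $\|Y\|\le N^5$ always, replacing $Y$ by zero on the exceptional event leaves its mean $\succeq I/2$.
By the Chernoff inequality, the average of $|S|\ell^4$ independent copies of $Y$ is $\succeq I/4$, except with probability $e^{-\ell^2/C}$.

Take the corresponding copies of $g$ as the new list. Its operator $L'$ satisfies $L'\succeq\min(NL,1)/16$.
After five such rounds $L\succeq I/16$, and $(15/16)^{\ell^2}\le N^{-10}$.
\end{proof}

From now on we fix a list $S$ for which the conclusion holds, and we draw all group elements from it in this way.

\subsection{Random Unitaries in $\cA$}
The unitary elements of $\cA$ form the group $\prod_\rho U(d_\rho)$. We write $\int$ for the integral against its Haar measure.
Put $t=400\ell$.
A \emph{rotation} is a matrix $\exp(iK/2t)$ with $K=\zeta g+\bar\zeta g^{-1}$, where $g$ is pair-uniform and $\zeta$ is an independent uniform element of $\{\pm1,\pm i\}$.
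Let $V$ be a product of $t^5$ independent rotations.
The following proof adapts to an arbitrary group the Casimir argument which Haah, Liu, and Tan \cite{hlt} gave for Pauli rotations.

\begin{theorem}\label{thm:design}
If $f$ is a polynomial of degree at most $t$ in the entries of $V$ and their conjugates, then $|\E f(V)-\int f|\le N^{-100}\int|f|$.
\end{theorem}
\begin{proof}
Let $\tau(U)=U^{\otimes a}\otimes\bar U^{\otimes a'}$ with $a+a'\le t$.
Its derivative extends to the complex linear map $\tau_*$ which sends $M\in\cA$ to the sum of $M$ acting on each of the first $a$ factors and $-M^T$ acting on each of the others.
The matrix $\tau_*(K)$ is Hermitian, has norm at most $2t$, and is distributed symmetrically.
Since $0\le\cos x\le1-x^2/3$ on $[-1,1]$, a rotation $R$ satisfies
\[0\preceq\E\,\tau(R)=\E\cos\big(\tau_*(K)/2t\big)\preceq I-\frac{\E\,\tau_*(K)^2}{12t^2}.\]

Suppose first that $g$ is uniform, and let $E^\rho_{ij}$ be the matrix units of $\cA$.
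Schur orthogonality and $\E\zeta^2=0$ give
\[\E\,\tau_*(K)^2=2\sum_\rho\frac1{d_\rho}\sum_{i,j}\tau_*(E^\rho_{ij})\,\tau_*(E^\rho_{ji}).\]
The inner sum is the Casimir operator of $U(d_\rho)$.
On the irreducible representation of $U(d)$ with highest weight $\kappa_1\ge\dots\ge\kappa_d$, it acts as
\[\sum_i\kappa_i^2+\sum_{i<j}(\kappa_i-\kappa_j).\]
This is at least $d$ for every nonzero integer weight. Indeed, the first sum is at least $d$ if $\kappa$ is constant, and otherwise the two sums are at least $1$ and $d-1$.
Hence $\E\,\tau_*(K)^2\succeq2I$ on every nontrivial irreducible constituent $\pi$ of $\tau$.

The operator $\tau_*(K)^2$ is a sum of at most $t^2$ terms, each quadratic in the entries of $g$ and acting on at most two tensor factors.
Passing to a pair-uniform $g$ therefore changes its mean by at most $2t^2N^{-8}\le1$ in norm.
It follows that $\|\E\,\pi(V)\|\le(1-1/12t^2)^{t^5}\le e^{-t^3/12}$.

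The entries of the constituents of the various $\tau$ span the polynomial functions of degree at most $t$. So $\sum(\dim\pi)^2\le(2N^2+1)^t\le e^{t^2}$, the sum being over inequivalent constituents.
Fourier inversion gives $f-\int f=\sum_{\pi\ne1}\dim\pi\,\tr(\hat f(\pi)\pi)$ with $\|\hat f(\pi)\|\le\int|f|$.
The error is thus at most $e^{t^2-t^3/12}\int|f|$.
\end{proof}

Put $W=(V+V^*)/\sqrt2$.
If $V$ is replaced by a Haar unitary, the blocks of $W$ are independent, and a block of size $d$ satisfies
\begin{equation}\label{eq:haar}
\E W_\rho=0,\qquad\E\,W_\rho MW_\rho=\frac{\tr M}{d}I,\qquad\E\,\tr(MW_\rho)W_\rho=\frac Md.
\end{equation}

\begin{lemma}\label{lem:conc}
Let $d=d_\rho$, and fix $d\times d$ matrices $M$, $M'$, and $D\succeq0$.
Each of the following fails with probability at most $N^{-100}$.
\begin{itemize}
\item[(a)] $\|DW_\rho D\|\le\ell\,\|D\|\|D\|_F/\sqrt d$.
\item[(b)] $|\tr(MW_\rho)|\le\ell\,\|M\|_F/\sqrt d$.
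\item[(c)] $|\tr(MW_\rho M'W_\rho)-\tr M\tr M'/d|\le\ell^2\|M\|_F\|M'\|_F/d$.
\end{itemize}
\end{lemma}
\begin{proof}
First let $V$ be Haar, and drop the subscript $\rho$.
The group $U(d)$ has logarithmic Sobolev constant $O(1/d)$ in the Frobenius metric \cite{meckes}. By \cite{aida}, every Lipschitz function $f$ therefore satisfies
\begin{equation}\label{eq:as}
\|f-\E f\|_{L^p}\le C\sqrt{p/d}\;\big\||\nabla f|\big\|_{L^p}\qquad(p\ge2).
\end{equation}
So the left side of (b) has $L^p$ norm at most $C\sqrt{p/d}\,\|M\|_F$.
Applying this to each entry of $MWM'$ and using Minkowski's inequality, we see that $\|MWM'\|_F$ has $L^p$ norm at most $C\sqrt{p/d}\,\|M\|_F\|M'\|_F$.
The function inside the absolute value in (c) has mean zero by \eqref{eq:haar}, and its gradient is at most $C\|MWM'+M'WM\|_F$.
Its $L^p$ norm is therefore at most $Cp\,\|M\|_F\|M'\|_F/d$.

For (a), let $Z$ have independent complex Gaussian entries of variance $1/d$.
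In the polar decomposition $Z=V|Z|$, the factor $V$ is Haar and independent of $|Z|$, and $\E|Z|=cI$.
Since $\E|Z|^2=I$ and $\E|Z|^4=2I$, H\"older's inequality gives $c\ge1/\sqrt2$.
Jensen's inequality and then Chevet's inequality \cite[Section 8.7]{vershynin} give
\[\E\|DVD\|\le\sqrt2\,\E\|DZD\|\le C\|D\|\|D\|_F/\sqrt d.\]
The function $\|DWD\|$ is $\sqrt2\|D\|^2$-Lipschitz, so by \eqref{eq:as} its $L^p$ norm is at most $C\sqrt{p/d}\,\|D\|\|D\|_F$.

Now take $p=t/2=200\ell$.
The $p$-th powers of the left sides of (b) and (c) are nonnegative polynomials of degree at most $t$.
So is $\tr(DWD)^p$, which lies between $\|DWD\|^p$ and $d\|DWD\|^p$.
By Theorem~\ref{thm:design}, their means at most double when we return to our $V$.
Markov's inequality finishes the proof.
\end{proof}

We also need an element whose entries are unlikely to be small. Let
\[B=\frac1{2\ell^2}\sum_{l=1}^{\ell^2}\xi_lW_l,\]
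where the $W_l$ are independent copies of $W$ and the $\xi_l$ are independent and uniform in $[-1,1]$. Then $\|B\|\le1$.

\begin{lemma}\label{lem:anti}
Let $e,e'$ be unit vectors, each lying in one summand of $\cV$.
Let $f(B)$ be either $\langle e,Be'\rangle$, with $e,e'$ in the same summand, or $\langle e,Be\rangle-\langle e',Be'\rangle$, with $e\perp e'$.
Then $\Pr[|f(B)-c|\le N^{-20}]\le N^{-18}$ for every $c\in\C$.
\end{lemma}
\begin{proof}
For Haar $V$, \eqref{eq:haar} and \eqref{eq:as} give $\E|f(W)|^2\ge1/N$ and $\E|f(W)|^4\le C(\E|f(W)|^2)^2$.
By Theorem~\ref{thm:design} and the Paley--Zygmund inequality, our $W$ has $|f(W)|\ge1/(2\sqrt N)$ with probability at least $1/C$.
Some $W_l$ has this property except with probability $e^{-\ell^2/C}$.
With all other variables fixed, the values of $\xi_l$ for which $|f(B)-c|\le N^{-20}$ then lie in an interval of length $8\ell^2\sqrt N\,N^{-20}$.
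\end{proof}

\subsection{Eigenvalues of the Blocks}
Our separating element is a multiple of $F_1+F_2+F_3$. The three terms provide (S2), (S3), and (S1), in that order.
All random variables in their definitions are independent.

Put $\alpha=\ell^{-14}$, $n_1=\ell^{15}$, and $\nu_k=\alpha(1-\alpha)^k$. With copies $W_k$ of $W$, let
\[F_1=\sum_{k=0}^{n_1-1}\sqrt{\nu_k}\,W_k.\]
This imitates a matrix Brownian motion with geometrically shrinking time steps.
We follow its resolvent along characteristics, as von Soosten and Warzel \cite{sw} do for Wigner matrices.
Because the steps shrink, each one is a small perturbation at the scale on which it matters, and the few moments matched in Theorem~\ref{thm:design} are enough.

Call a Hermitian element of $\cA$ \emph{spread} if, for each $\rho$, every interval of length $1/d_\rho$ contains at most $\ell^{19}$ eigenvalues of the block $\rho$.

\begin{theorem}\label{thm:local}
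For any fixed Hermitian $H_0\in\cA$ with $\|H_0\|\le1$, the element $H_0+F_1$ is spread except with probability $N^{-50}$.
\end{theorem}
\begin{proof}
Work in one block, of size $d$. We may assume $d>\ell^{18}$.
Let $H_k$ be $H_0$ plus the first $k$ terms of $F_1$, and put
\[s_k(z)=\frac1d\tr(H_k-z)^{-1},\qquad\eta_k=\max\{(1-\alpha)^k,\ \ell^{18}/d\}.\]
We show by induction that, outside the exceptional events of Lemma~\ref{lem:conc},
\begin{equation}\label{eq:ind}
\im s_k(z)\le2+k/n_1\quad\text{whenever }\im z\ge\eta_k.
\end{equation}
An eigenvalue within $\eta$ of $x$ contributes at least $1/(2d\eta)$ to $\im s_k(x+i\eta)$.
Since $\eta_{n_1}=\ell^{18}/d$, the case $k=n_1$ allows at most $6\ell^{18}$ eigenvalues in an interval of this length, which proves the theorem.

The case $k=0$ holds because $\eta_0=1$.
Assume \eqref{eq:ind} for $k$ and condition on $H_k$. Write $s=s_k$, $\nu=\nu_k$, $W=W_k$, and $\eta=\eta_{k+1}$.
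Then $\nu\le2\alpha\eta$ and $\eta_k\le\eta+\nu\le2\eta$.
As $y\im s(x+iy)$ increases with $y$, the half-plane $\im z\ge\eta$ has
\[\im s\le6,\qquad|s'|\le6/\eta,\qquad|s''|\le12/\eta^2.\]
In particular, an interval of length $\eta$ contains at most $12d\eta$ eigenvalues of $H_k$.
Fix $z$ with $\im z=\eta$ and let $R=(H_k-z)^{-1}$.
Sum over such intervals up to distance $1$ from $\operatorname{Re}z$, and note that each remaining eigenvalue contributes at most $1$ to $\tr|R|$.
This gives the first of the bounds
\[\tr|R|\le C\ell d,\qquad\|R\|_F^2\le6d/\eta,\qquad\|R\|\le1/\eta.\]
It follows that $|s(z)|\le C\ell$.

Write $R=DJD$ with $D=|R|^{1/2}$ and $J$ unitary, and let $E=\sqrt\nu\,DWD$.
By Lemma~\ref{lem:conc}(a), $\|E\|\le C\alpha^{1/2}\ell^{3/2}=C\ell^{-11/2}$.
The new resolvent is $\sum_{n\ge0}(-1)^nDJ(EJ)^nD$, and the trace of its $n$-th term has modulus at most $\|E\|^n\tr|R|$. Hence
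\[s_{k+1}(z)=s(z)-\frac{\sqrt\nu}d\tr(R^2W)+\frac\nu d\tr(R^2WRW)+O(\ell^{-31/2}).\]
By Lemma~\ref{lem:conc}(b), the second term is $O(\ell/d\eta)$.
By Lemma~\ref{lem:conc}(c), the third is $\nu s'(z)s(z)+O(\ell^2/d\eta)$.
We have $d\eta\ge\ell^{18}$. Also, the segment from $z$ to $z+\nu s(z)$ stays in the half-plane, and $\nu^2|s(z)|^2\sup|s''|=O(\alpha^2\ell^2)$.
Taylor's theorem now gives
\[s_{k+1}(z)=s\big(z+\nu s(z)\big)+O(\ell^{-31/2}).\]
If $\im s(z)\ge1$, then $z+\nu s(z)$ has imaginary part at least $\eta_k$, and \eqref{eq:ind} applies to it.
Otherwise $\im s(z+\nu s(z))\le1+C\alpha\ell\le2$.
In both cases $\im s_{k+1}(z)\le2+(k+\frac12)/n_1$.

We use this for every $\operatorname{Re}z\in N^{-3}\mathbb Z\cap[-N,N]$.
On the line $\im z=\eta$, the function $s_{k+1}$ is $N^2$-Lipschitz, and it has modulus at most $1$ when $|\operatorname{Re}z|\ge N$.
So the bound $2+(k+1)/n_1$ holds on this line, and above it by the maximum principle.
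Over all blocks, steps, and points, Lemma~\ref{lem:conc} is used fewer than $N^6$ times.
\end{proof}

Theorem~\ref{thm:local} still allows many small blocks to have eigenvalues in the same place.
The second term moves the blocks independently of one another.
Put $n_2=\ell^{54}$ and $\sigma=\ell^{-68}$. With copies $W_{jl}$ of $W$ and standard real Gaussians $\theta_{jl}$, let
\[F_2=\sum_{j=0}^{\ell}F_{2,j},\qquad F_{2,j}=\sigma2^{-j/2}\sum_{l=1}^{n_2}\theta_{jl}W_{jl}.\]
The argument below is a version for several blocks of Wegner's averaging estimate \cite{wegner}.

\begin{theorem}\label{thm:wegner}
Except with probability $N^{-40}$, all $|\theta_{jl}|\le\ell$, the element $F_1+F_2$ is spread, and every interval of length $1/N$ contains at most $\ell^{100}$ of its eigenvalues.
\end{theorem}
\begin{proof}
The bounds $|\theta_{jl}|\le\ell$ fail with probability $e^{-\ell^2/C}$, and they imply $\sum_j\|F_{2,j}\|\le1$.
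By Theorem~\ref{thm:local}, applied conditionally on the $F_{2,j}$, we may assume that $F=F_1+F_2$ and all the elements $F-F_{2,j}$ are spread.

Fix $j$ and a real number $x$. Put $\Delta=2^j$, $q=\ell^2$, and $\delta=\ell^{-75}/N$.
Consider only the blocks with $\Delta\le d_\rho<2\Delta$. There are at most $N/\Delta$ of them.
Condition on a spread value of $F-F_{2,j}$, and write $\theta=(\theta_{jl})_l$ and $\Omega=[-\ell,\ell]^{n_2}$.
We claim that the following event has probability at most $N^{-90}$: we have $\theta\in\Omega$, and $q$ of these blocks of $F$ have an eigenvalue within $\delta$ of $x$.

Suppose the claim holds, and apply it to all $j$ and all $x\in\delta\mathbb Z\cap[-N,N]$.
An interval of length $1/N$ then meets the spectra of at most $(\ell^{75}+1)(\ell+1)q$ blocks. Each has at most $\ell^{19}$ eigenvalues there, and the theorem follows.

\emph{Rescaling.}
Let $Z_\rho=\Delta((F-F_{2,j})_\rho-x)$, which has at most $2\ell^{19}$ eigenvalues in any unit interval. Put
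\[D_\rho=(I+Z_\rho^2)^{-1/4},\qquad J_\rho=D_\rho Z_\rho D_\rho,\qquad Y_{\rho l}=\sqrt\Delta\,D_\rho(W_{jl})_\rho D_\rho.\]
Then $\|D_\rho\|\le1$, $\|D_\rho\|_F^2\le C\ell^{20}$, and $D_\rho^4=I-J_\rho^2$. Moreover,
\[M_\rho(\theta):=\Delta\,D_\rho(F_\rho-x)D_\rho=J_\rho+\sigma\sum_l\theta_lY_{\rho l}.\]
Define $a_\rho\in\R^{n_2}$ by $a_{\rho l}=(d_\rho/\Delta)\tr Y_{\rho l}$.
By Lemma~\ref{lem:conc}, we may assume that $\|Y_{\rho l}\|$ and $|a_{\rho l}|$ are at most $\ell^{12}$ for all $\rho$ and $l$.

For Haar $V$, \eqref{eq:haar} shows that $a_{\rho'l}Y_{\rho l}$ has mean $D_\rho^4$ if $\rho'=\rho$, and mean zero otherwise.
Its norm is always $O(N^2)$. So passing to our $V$ and truncating at norm $\ell^{24}$ changes the mean by at most $N^{-90}$.
The Azuma inequality gives, except with probability $e^{-\ell^2/C}$,
\begin{equation}\label{eq:lln}
\Big\|\frac1{n_2}\sum_la_{\rho'l}Y_{\rho l}-\mathbf 1_{\rho'=\rho}D_\rho^4\Big\|\le\frac1{8q}\qquad\text{for all }\rho,\rho'.
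\end{equation}
Fix matrices $W_{jl}$ with these properties. Only $\theta$ remains random.

\emph{Eigenvalues near zero.}
On $\Omega$ we have $\|M_\rho(\theta)-J_\rho\|\le\sigma n_2\ell^{13}\le1/10$.
Let $\mu_{\rho,i}(\theta)$ be the $i$-th smallest eigenvalue of $M_\rho(\theta)$, and call $i$ \emph{relevant} if $|\mu_{\rho,i}(0)|\le1/5$.
A relevant index corresponds to an eigenvalue of $Z_\rho$ in $[-\frac12,\frac12]$, so each block has at most $2\ell^{19}$ of them.

If $F_\rho$ has an eigenvector $w$ with eigenvalue within $\delta$ of $x$, then $\|M_\rho(\theta)D_\rho^{-1}w\|\le\Delta\delta\|D_\rho^{-1}w\|$.
Hence $|\mu_{\rho,i}(\theta)|\le\Delta\delta$ for some $i$, which is relevant by Weyl's inequality.
Conversely, let $i$ be relevant and let $\theta$ be any point of $\Omega$. Then $|\mu_{\rho,i}(\theta)|\le3/10$, so each corresponding unit eigenvector $\phi$ has $\|J_\rho\phi\|\le2/5$. Therefore
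\begin{equation}\label{eq:vel}
\langle\phi,D_\rho^4\phi\rangle\ge3/4.
\end{equation}

\emph{Averaging.}
Fix distinct blocks $\rho_1,\dots,\rho_q$ and relevant indices $i_1,\dots,i_q$.
Let $\Sigma$ be the set of $\theta\in\Omega$ with $|\mu_{\rho_k,i_k}(\theta)|\le\Delta\delta$ for all $k$.
For nonzero $y\in\R^q$, put $a(y)=\sum_ky_ka_{\rho_k}$, and choose $k$ with $|y_k|=\|y\|_\infty$.
By \eqref{eq:lln}, the derivative of $M_{\rho_k}$ in the direction $a(y)$ is
\[\sigma n_2\,(y_kD_{\rho_k}^4+E),\qquad\text{where }\|E\|\le|y_k|/8.\]
This is nonzero by \eqref{eq:vel}, so the vectors $a_{\rho_k}$ span a space of dimension $q$.

Along a segment, an ordered eigenvalue is piecewise analytic, and its derivative is $\langle\phi,\dot M\phi\rangle$ for a corresponding unit eigenvector $\phi$.
Thus if $\theta$ and $\theta+a(y)$ lie in the convex set $\Omega$, then by \eqref{eq:vel} the values of $\mu_{\rho_k,i_k}$ at these points differ by at least $\sigma n_2\|y\|_\infty/2$.
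If both points lie in $\Sigma$, it follows that $\|y\|_\infty\le4\ell^{14}\Delta\delta$, and so
\[\|a(y)\|\le q\sqrt{n_2}\,\ell^{12}\|y\|_\infty\le4\ell^{55}\Delta\delta.\]
Every translate of our $q$-dimensional space therefore meets $\Sigma$ in a set of at most this diameter.
By Fubini's theorem, $\Sigma$ has Gaussian measure at most $(4\ell^{55}\Delta\delta)^q$.
There are at most $(2\ell^{19}N/\Delta)^q$ choices of blocks and indices, for a total probability of at most $(8/\ell)^q$.
This proves the claim.
\end{proof}

The last term breaks up the remaining clusters, reducing their size by one at each step.
Put $n_3=\ell^{100}$. With copies $B_i$ of $B$, let
\[F_3=\sum_{i=1}^{n_3-1}N^{29-60i}B_i,\qquad H=\ell^{-16}(F_1+F_2+F_3).\]

\begin{theorem}\label{thm:sep}
Except with probability $N^{-15}$, the element $H$ is fast and separating. The element $B$ is also fast.
\end{theorem}
\begin{proof}
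A rotation is applied through its Taylor series, and errors add along a product of unitaries.
Both $H$ and $B$ are combinations of $\poly(\ell)$ such products with bounded coefficients, so they are fast.

Assume the conclusion of Theorem~\ref{thm:wegner}. Then $\|H\|\le1$.
Since $\|F_3\|\le1/N$, adding $F_3$ at most triples the eigenvalue bounds of that theorem. Rescaling multiplies them by $\ell^{16}$, which gives (S2) and (S3).

For (S1), we show that after $i$ terms of $F_3$ have been added to $F_1+F_2$, any $n_3-i+1$ consecutive eigenvalues span at least $N^{-1-60i}$.
This holds for $i=0$, and the case $i=n_3-1$ implies (S1).
For the inductive step, suppose that any $k+1$ consecutive eigenvalues of $M$ span at least $\Delta$, where $k\ge2$. The next term is $\kappa B$ with $\kappa=\Delta N^{-30}$.

Consider $k$ consecutive eigenvalues of $M$.
If they span at least $3\kappa$, then after the step they span at least $\kappa$.
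Otherwise they are at least $\Delta/2$ from all other eigenvalues. Let $P$ be their spectral projection on $\cV$.
With respect to $P$ and $I-P$, the two diagonal parts of $M+\kappa B$ have spectra at least $\Delta/4$ apart, and the off-diagonal part has norm at most $\kappa$.
A theorem of Mathias \cite{mathias} says that deleting an off-diagonal part of norm $\kappa$, when the two diagonal spectra are at distance $\eta$, moves each ordered eigenvalue by at most $\kappa^2/\eta$.
So the $k$ new eigenvalues are within $4\kappa N^{-30}$ of those of $M+\kappa B$ compressed to the range of $P$.

The eigenvalues of this compression span at least the difference of any two of its diagonal entries.
Choose orthonormal eigenvectors $e,e'$ of $M$ in the range of $P$, each lying in one summand of $\cV$.
By Lemma~\ref{lem:anti}, the corresponding entries differ by at least $\kappa N^{-20}$, except with probability $N^{-18}$.
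The new span is then at least $\kappa N^{-20}-8\kappa N^{-30}\ge\Delta N^{-60}$.
A union bound over at most $Nn_3$ cases completes the proof.
\end{proof}

\section{Our Algorithm}
Let $H$ be fast and separating, and let $B$ be a further independent copy.
Write $P_\lambda$ for the projection of $\C^X$ onto the $\lambda$-eigenspace of $H$.
The procedure $\Split(v)$ returns all pairs $(\lambda,P_\lambda v)$ with $P_\lambda v\ne0$. We implement it in Section~\ref{sec:split}.
Algorithm~\ref{alg:main} labels each irreducible representation by the smallest eigenvalue of its block.

\begin{algorithm}[H]
\caption{Compute an adapted basis of $\C^O$ for an orbit $O$.}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{Decompose}{$O,H,B$}
\State $v\gets$ a standard complex Gaussian vector in $\C^O$, divided by $N$
\State $(\lambda,w_\lambda)_{\lambda\in\Lambda}\gets\Split(v)$\label{line:first}
\While{$\Lambda\ne\emptyset$}
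  \State $\lambda_1<\dots<\lambda_d\gets$ the eigenvalues returned by $\Split(Bw_{\min\Lambda})$\label{line:class}
  \State $\Lambda\gets\Lambda\setminus\{\lambda_1,\dots,\lambda_d\}$, \ $m\gets0$
  \For{$a=1,\dots,d$}
    \State $z_a\gets P_{\lambda_1}Bw_{\lambda_a}$, using $\Split$
    \State \textbf{if} $z_a\in\operatorname{span}(u_1,\dots,u_m)$ \textbf{then break}
    \State $m\gets a$, \ $u_a\gets z_a$ orthonormalized against $u_1,\dots,u_{a-1}$
  \EndFor
  \For{$a=1,\dots,m$}
    \State output $u_a$ and the normalized vectors $P_{\lambda_j}Bu_a$ for $2\le j\le d$, using $\Split(Bu_a)$\label{line:out}
  \EndFor
\EndWhile
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Proof of Correctness}
\begin{theorem}\label{thm:correct}
Run Algorithm~\ref{alg:main} exactly on every orbit, with the same $H$ and $B$. Except with probability $N^{-10}$, the outputs together form an adapted basis.
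In addition, every input to $\Split$ has norm at most $1$, each of its nonzero components has norm at least $N^{-31}$, and each matrix $(z_1,\dots,z_m)$ has smallest singular value at least $N^{-32}$.
\end{theorem}
\begin{proof}
For each $\rho$, let $e_1,\dots,e_d$ be unit eigenvectors of $H_\rho$ with eigenvalues $\lambda_1<\dots<\lambda_d$.
By Lemma~\ref{lem:anti}, we may assume that all the numbers $B_{ij}=\langle e_i,B_\rho e_j\rangle$ have modulus at least $N^{-20}$.
Choose the phases of $e_2,\dots,e_d$ so that $B_{j1}>0$ for $j\ge2$, and write the matrices $\rho(g)$ in this basis.
These choices do not depend on the orbit.

Suppose $\rho$ has multiplicity $m\ge1$ in $\C^O$. Lemma~\ref{lem:eval} gives $m\le d$.
By (S1), the $\lambda_j$-eigenspace of $H$ in $\C^O$ is $e_j\otimes\C^m$.
Hence $w_{\lambda_j}=e_j\otimes y_j/N$, where $y_1,\dots,y_d$ are independent standard Gaussian vectors in $\C^m$.
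A standard complex Gaussian has modulus below $N^{-10}$ with probability at most $N^{-20}$.
We may therefore assume that $\|v\|\le1$, that every $\|y_j\|\ge N^{-10}$, and that each of $y_1,\dots,y_m$ is at least $N^{-10}$ from the span of the other $m-1$.
The smallest singular value of $(y_1,\dots,y_m)$ is then at least $N^{-11}$.

For any $y\in\C^m$ we have
\begin{equation}\label{eq:link}
P_{\lambda_i}B(e_j\otimes y)=B_{ij}\,e_i\otimes y,
\end{equation}
and $B(e_j\otimes y)$ has no other components.
So line~\ref{line:class} returns exactly the spectrum of one block.
Next, $z_a=B_{1a}\,e_1\otimes y_a/N$. Thus $z_1,\dots,z_m$ form a basis of $e_1\otimes\C^m$, and the first loop finds the correct $m$.
It yields $u_a=e_1\otimes f_a$ for an orthonormal basis $f_1,\dots,f_m$ of $\C^m$.
By \eqref{eq:link}, line~\ref{line:out} outputs the vectors $e_j\otimes f_a$, which are adapted.
The stated bounds follow from the same formulas.
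\end{proof}

\subsection{Splitting a Vector}\label{sec:split}
We cut the spectrum into windows with a fast Fourier transform and solve a small problem in each window.
This is the idea of filter diagonalization \cite{wall}. We give a version with a bound on the number of bit operations.

\begin{theorem}\label{thm:split}
Let $v\in\C^O$ have norm at most $1$, and suppose each nonzero $P_\lambda v$ has norm at least $\gamma$.
Suppose also that every interval of length $1/T_0$ contains at most $b$ eigenvalues with $P_\lambda v\ne0$, where $1\le T_0\le N$ need not be known.
Then $\Split(v)$ can be computed to accuracy $2^{-\beta}$ in time $T_0|O|\poly(\ell,\beta)$, from $\poly(\ell,\beta)$ bits of each entry of $v$.
\end{theorem}
\begin{proof}
Put
\[n=6b,\qquad\Gamma=n(4/\gamma)^n,\qquad\delta_0=\frac{2^{-\beta}\gamma^2}{1000N\Gamma^2},\qquad\delta_1=\gamma\delta_0^n,\qquad\mu=2^{-n-5}\delta_1.\]
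The logarithms of these numbers have size $\poly(\ell,\beta)$.
We work to an accuracy $2^{-k}$, with $k=\poly(\ell,\beta)$ large enough for the tolerances below.
Whenever a norm is compared with a threshold, it is computed to within half of that threshold.
We try $T=1,2,4,\dots$ in turn.

\emph{Windows.}
Let $\varphi$ be the convolution of the indicator of $[-2,2]$ with $k$ copies of the uniform density on $[-1/k,1/k]$.
Then $0\le\varphi\le1$, $\varphi=1$ on $[-1,1]$, and $\varphi=0$ outside $[-3,3]$. Its Fourier transform is
\[\hat\varphi(\xi)=\frac{2\sin2\xi}{\xi}\left(\frac{\sin(\xi/k)}{\xi/k}\right)^k.\]
For integers $|a|\le T$, let $v_a=\varphi(TH-a)v$.
The spectrum of $TH-a$ lies in $[-2T,2T]$, where $\varphi$ agrees with its periodization of period $8T$. So, with $U=e^{i\pi H/4}$,
\[v_a=\frac1{8T}\sum_{j\in\mathbb Z}\hat\varphi\Big(\frac{\pi j}{4T}\Big)e^{-2\pi ija/8T}\,U^jv.\]
The terms with $|j|>8kT$ contribute at most $2^{-k}$.
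We compute the other vectors $U^jv$ successively. Errors only add, since $U$ is unitary.
After collecting the indices $j$ modulo $8T$, one fast Fourier transform for each point of $O$ gives all the $v_a$.
The cost is $T|O|\poly(\ell,\beta)$.

\emph{Candidate eigenvalues.}
For each $u=v_a$, we seek a monic polynomial $p$ of degree $n$, with roots $x_1,\dots,x_n\in[-1,1]$, such that
\begin{equation}\label{eq:ann}
\|p(H)u\|\le\delta_1.
\end{equation}
Compute vectors $k_i$ within $\mu/(n+1)$ of $H^iu$ for $0\le i\le n$.
Minimize $\|\sum c_ik_i\|^2+\mu^2\|c\|^2$ subject to $c_n=1$, by solving a linear system of size $n$ exactly.

If $T\ge T_0$, then $u$ has at most $n$ nonzero components. It is therefore annihilated by a monic polynomial of degree $n$ whose coefficient vector has norm at most $2^n$.
The minimum is then at most $2\cdot4^n\mu^2$, so the minimizer satisfies $\|c\|\le2^{n+1}$ and $\|\sum c_iH^iu\|\le2^{n+2}\mu=\delta_1/8$.
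The roots of $\sum c_iz^i$ can be approximated in time polynomial in $n$ and the precision \cite{pan}.
Moving each root to the nearest point of $[-1,1]$ does not increase the modulus of the polynomial on $[-1,1]$.
We thus obtain $p$ with $\|p(H)u\|\le\delta_1/4$.

We test this norm against the threshold $\delta_1/2$, and double $T$ if any window fails.
We stop with $T\le2T_0$, and \eqref{eq:ann} then holds in every window, even if $T<T_0$.

\emph{Components.}
For each root $x$ of $p$ with $|Tx-a|\le3/4$, form
\[q_x(z)=\prod_{i:\,|x_i-x|>\gamma/2}\frac{z-x_i}{x-x_i},\qquad w=q_x(H)u.\]
Suppose an eigenvalue $\lambda$ lies within $\gamma/4$ of $x$.
By (S1), any other eigenvalue $\lambda'$ is at least $\gamma/4$ from every root omitted from $q_x$. Hence $|q_x(\lambda')|\le(4/\gamma)^n|p(\lambda')|$.
Also $q_x(x)=1$, and $|q_x'|\le\Gamma$ on $[-1,1]$.
Together with \eqref{eq:ann}, this gives
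\begin{equation}\label{eq:comp}
\|w-P_\lambda u\|\le\Gamma(\delta_1+|\lambda-x|).
\end{equation}
We keep $(x,w)$ if it passes the tests $\|w\|\ge\gamma/2$ and $\|(H-x)w\|\le10\Gamma\delta_0$.

Every component is found. If $P_\lambda v\ne0$, take $a$ nearest to $T\lambda$, so that $P_\lambda u=P_\lambda v$.
Then \eqref{eq:ann} gives $|p(\lambda)|\le\delta_0^n$, and some root $x$ is within $\delta_0$ of $\lambda$.
By \eqref{eq:comp}, $\|w-P_\lambda v\|\le2\Gamma\delta_0$. So $\|w\|\ge3\gamma/4$ and $\|(H-x)w\|\le5\Gamma\delta_0$, and the pair is kept.

Every pair kept is correct. It satisfies $\|w\|\ge\gamma/4$ and $\|(H-x)w\|\le15\Gamma\delta_0$, so some eigenvalue $\lambda$ is within $60\Gamma\delta_0/\gamma$ of $x$.
Then $|T\lambda-a|\le1$, and so $P_\lambda u=P_\lambda v$.
By \eqref{eq:comp}, both $|x-\lambda|$ and $\|w-P_\lambda v\|$ are at most $2^{-\beta}\gamma/(10N)$. In particular $P_\lambda v\ne0$.

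Two kept pairs belong to the same eigenvalue exactly when their values of $x$ are within $\gamma/2$, so sorting removes duplicates.
The work in each of the $2T+1$ windows takes time $|O|\poly(\ell,\beta)$.
\end{proof}

\section{Computational Complexity}
\subsection{Runtime of the Decomposition}
\begin{theorem}\label{thm:main}
There is a randomized algorithm which, given $r$ generators of a permutation group on $N$ points and $0<\eps<1/2$, runs in $\tO(N^2+rN)$ bit operations and outputs $N$ vectors labeled by triples $(\rho,j,a)$.
With probability at least $1-1/N$, there is an adapted basis such that each output vector is within $\eps$ of the basis vector with the same label.
\end{theorem}
\begin{proof}
Find the orbits, construct $S$ by Theorem~\ref{thm:pairs}, draw $H$ and $B$, and run Algorithm~\ref{alg:main} on each orbit.
We assume the conclusions of Theorems~\ref{thm:pairs}, \ref{thm:sep}, and \ref{thm:correct}, and we abort if the time bound is exceeded.
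By (S1), eigenvalues computed to within $\gamma/10$ can be matched between different calls and different orbits.

Line~\ref{line:first} satisfies the hypotheses of Theorem~\ref{thm:split} with $T_0=N$, by (S3). It costs $\tO(N|O|)$.
A representation of degree $d$ and multiplicity $m$ in $\C^O$ causes at most $2m+2$ further calls. By (S2), each has $T_0=d$.
Orthonormalization takes $O(m^2|O|)$ operations, and $m\le d$.
This representation therefore costs $\tO(md|O|)$.
Since $\sum md=|O|$, the orbit costs $\tO(N|O|)$, and all orbits together cost $\tO(N^2)$.

It remains to check the precision.
The matrix $(z_1,\dots,z_m)$ has condition number $N^{O(1)}$, and the distance of each $z_a$ from the span of its predecessors is either zero or at least $N^{-32}$.
Modified Gram--Schmidt is backward stable, and its loss of orthogonality is at most the unit roundoff times a polynomial in the dimensions and the condition number \cite[Theorem 19.13]{higham}.
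So with $O(\ell)$ extra bits it decides the span test correctly, and it returns an orthonormal basis of the exact span to the required accuracy.
Every output depends on a chain of only three calls to $\Split$, from $v$ to $w_\lambda$, from $w_\lambda$ to $z_a$, and from $u_a$ to the output.
The total precision is thus a fixed composition of polynomials, which is $\poly(\ell,\log(1/\eps))$ bits.
\end{proof}

Once the basis is known, all isotypic projections of a vector take $O(N^2)$ further operations.

\subsection{Eigenbases and Irreducible Representations}
\begin{lemma}\label{lem:rotate}
Let $G$ be transitive, and let $\psi$ be the basis found above.
Given $m_\rho\times m_\rho$ unitary matrices $Q^\rho$ to $\poly(\ell,\log(1/\eps))$ bits, all the vectors $\sum_cQ^\rho_{ca}\psi_{\rho,j,c}$ can be computed to accuracy $\eps$ in time $\tO(N^2)$.
\end{lemma}
\begin{proof}
Form the combinations only for $j=1$, at a cost of $\tO(N\sum m_\rho^2)=\tO(N^2)$.
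Then apply line~\ref{line:out} to them. By \eqref{eq:link}, this gives the combinations for all $j$.
\end{proof}

\begin{theorem}\label{thm:graph}
Let $G$ be transitive and given by $r$ generators.
Let $A$ be a Hermitian matrix which commutes with $G$, has norm at most $1$, and has entries given in binary.
In $\tO(N^2+rN)$ bit operations we can compute a complex matrix $U$ and a real diagonal matrix $D$ such that, with probability at least $1-1/N$,
\[\|U^*U-I\|\le\eps\qquad\text{and}\qquad\|A-UDU^*\|\le\eps.\]
\end{theorem}
\begin{proof}
Compute an adapted basis to sufficient precision.
By Schur's lemma, $A\psi_{\rho,j,a}=\sum_cA^\rho_{ca}\psi_{\rho,j,c}$ for Hermitian matrices $A^\rho$ of size $m_\rho$.
Fix $x\in X$. The $N$ numbers $(A\psi_{\rho,j,a})(x)$ take $O(N^2)$ operations in all.
For each $\rho$ they form the matrix $\Phi A^\rho$, in the notation of Lemma~\ref{lem:eval}.
Multiplying by $(N/d_\rho)\Phi^*$ recovers $A^\rho$, at a total cost of $O(\sum d_\rho m_\rho^2)=O(N^2)$.

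Diagonalize each $A^\rho$ by the classical Jacobi method.
Each plane rotation costs $O(m_\rho^2)$ operations, including the search for the largest off-diagonal entry. It multiplies the sum of the squared moduli of the off-diagonal entries by at most $1-m_\rho^{-2}$.
So $\tO(m_\rho^2)$ rotations give a unitary $Q^\rho$ which diagonalizes $A^\rho$ up to an error $\eps/2$.
As $\sum m_\rho^2\le N$, the total cost is $\tO(\sum m_\rho^4)=\tO(N^2)$.
The columns of $U$ are the vectors of Lemma~\ref{lem:rotate}, computed to accuracy $\eps/(10N)$.
\end{proof}

For a graph, one applies the theorem to the adjacency matrix divided by $N$, with $\eps/N$ in place of $\eps$.

\begin{corollary}\label{cor:irreps}
Given the multiplication table of a group $G$ of order $N$, we can compute to accuracy $\eps$ the matrices $\rho(g)$, for all $g\in G$ and a complete set of irreducible unitary representations $\rho$.
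This takes $\tO(N^2)$ bit operations and succeeds with probability at least $1-1/N$.
\end{corollary}
\begin{proof}
Let $G$ act on itself by left multiplication, with all its elements as generators.
Every irreducible representation occurs, with $m_\rho=d_\rho$.
Apply Lemma~\ref{lem:eval} at the identity, and then Lemma~\ref{lem:rotate} with $Q^\rho=\sqrt{N/d_\rho}\,\Phi^*$.
The new basis has $\Phi=\sqrt{d_\rho/N}\,I$.
Evaluating the defining equation of an adapted basis at the identity gives $\rho(g)_{aj}=\sqrt{N/d_\rho}\;\psi_{\rho,j,a}(g^{-1})$.
\end{proof}

\subsection{Comparison with Exact and Dense Algorithms}
The algorithm of \cite{abascal} gives exact output when arithmetic is exact. Ours has the same property, provided that we may find the roots of one polynomial.
Some algebraic numbers are unavoidable, since a cyclic group of order $N$ already requires the $N$-th roots of unity.

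\begin{theorem}\label{thm:exact}
Suppose that complex arithmetic, conjugation, comparisons, and square roots are exact and have unit cost.
With probability at least $1-1/N$, an exact adapted basis can be computed with $(N^2+rN)\operatorname{polylog}(rN)$ operations and one call to a routine which returns the roots of a real-rooted polynomial of degree at most $N$.
\end{theorem}
\begin{proof}
Replace each rotation by a Taylor polynomial of degree $\poly(\ell)$, keep the formula $W=(V+V^*)/\sqrt2$, and round all random numbers to $\poly(\ell)$ bits.
The new $H$ is a Hermitian element of $\cA$ within $\gamma/4$ of the old one, so its eigenvalues on $\cV$ are distinct.
Apply Lemma~\ref{lem:anti} to its eigenvectors. The entries $B_{ij}$ and the Gaussian quantities in the proof of Theorem~\ref{thm:correct} stay nonzero after the truncation and rounding.
So the output of Algorithm~\ref{alg:main} is still adapted.

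Suppose $v\in\C^O$ has $n$ nonzero components.
The Lanczos recurrence stops after exactly $n$ steps and gives the monic polynomial whose roots are the $n$ corresponding eigenvalues.
We do this once on $\C^X$, for the sum of the starting vectors of all orbits, and call the root-finding routine. This gives the whole spectrum of $H$.
For any later polynomial, we find the roots by evaluating it on the spectrum, in $O(nN)$ operations.
The equations $H^iv=\sum_\lambda\lambda^iP_\lambda v$, for $0\le i<n$, form a transposed Vandermonde system in each coordinate. Each system is solved in $\tO(n)$ operations \cite{kl}.
Thus $\Split(v)$ costs $\tO(nN)$, and the values of $n$ over all calls sum to $O(N)$.
\end{proof}

For the regular action of a cyclic group, every adapted basis has $N^2$ nonzero entries.
So the exponent in Theorem~\ref{thm:main} cannot be lowered by an algorithm which lists the basis entry by entry.
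Dense methods multiply or diagonalize $N\times N$ matrices, and they reach this exponent only if $\omega=2$.
For the Johnson graph itself, the explicit methods of \cite{abascal,iglesias} have much smaller overhead than ours, and they give a real basis where ours is complex.

\section{Parallelization}
Almost all of the work consists of operations on whole vectors. This gives a nearly linear speedup on $N$ processors with shared memory.

\begin{theorem}
On a concurrent-read parallel random access machine with $N$ processors, the algorithms of Theorems~\ref{thm:main} and \ref{thm:graph} run in time $\tO(N+r)$.
\end{theorem}
\begin{proof}
A group operation takes time $\tO(1)$, so the list $S$ takes time $\tO(N+r)$.
The orbits can be found from $S$ by one processor in time $\tO(N)$.
Assign one processor to each point of $X$, and treat the orbits simultaneously.
Linear combinations of two vectors, inner products, and applications of $H$ or $B$ take time $\tO(1)$.
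In $\Split$, each processor performs the Fourier transform for its own coordinate, and the windows are handled in sequence. A call therefore takes time $\tO(T_0)$.
An orbit takes time $\tO(N+\sum(md+m^2))=\tO(N)$.

Theorem~\ref{thm:graph} adds $O(N)$ vector operations, one more pass through line~\ref{line:out}, and $\tO(\sum m_\rho^2)=\tO(N)$ Jacobi rotations.
Each rotation, with its search, takes time $\tO(1)$ on $m_\rho^2\le N$ processors.
\end{proof}

For Johnson graphs, \cite{abascal} obtains parallel time $O(n)$ with unlimited processors.
We do not know whether nearly quadratic work and polylogarithmic parallel time can be achieved together for all permutation groups.

\begin{thebibliography}{99}
\bibitem{abascal} J. Abascal, A. Bah, M. Banuelos, D. Uminsky, and O. Vasquez. A non-iterative parallelizable eigenbasis algorithm for Johnson graphs. arXiv:1812.04230, 2018.
\bibitem{aida} S. Aida and D. Stroock. Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities. \emph{Math. Res. Lett.} 1, 1994.
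\bibitem{bcfls} L. Babai, G. Cooperman, L. Finkelstein, E. Luks, and \'A. Seress. Fast Monte Carlo algorithms for permutation groups. \emph{J. Comput. System Sci.} 50, 1995.
\bibitem{bf} L. Babai and K. Friedl. Approximate representation theory of finite groups. \emph{FOCS}, 1991.
\bibitem{br} L. Babai and L. R\'onyai. Computing irreducible representations of finite groups. \emph{Math. Comp.} 55, 1990.
\bibitem{banks} J. Banks, J. Garza-Vargas, A. Kulkarni, and N. Srivastava. Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time. arXiv:1912.08805, 2019.
\bibitem{bc} U. Baum and M. Clausen. Computing irreducible representations of supersolvable groups. \emph{Math. Comp.} 63, 1994.
\bibitem{cheng} Q. Cheng. Quasi-linear Fourier transforms for solvable groups and for $SL_2(\mathbf F_q)$. arXiv:2612.42441.
\bibitem{diaconis} P. Diaconis. \emph{Group Representations in Probability and Statistics}. IMS, 1988.
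\bibitem{dixon} J. D. Dixon. Computing irreducible representations of groups. \emph{Math. Comp.} 24, 1970.
\bibitem{filmus} Y. Filmus. An orthogonal basis for functions over a slice of the Boolean hypercube. \emph{Electron. J. Combin.} 23, 2016.
\bibitem{hlt} J. Haah, Y. Liu, and X. Tan. Efficient approximate unitary designs from random Pauli rotations. arXiv:2402.05239, 2024.
\bibitem{higham} N. J. Higham. \emph{Accuracy and Stability of Numerical Algorithms}, 2nd ed. SIAM, 2002.
\bibitem{hp} K. Hymabaccus and D. Pasechnik. Decomposing linear representations of finite groups. arXiv:2007.02459, 2020.
\bibitem{iglesias} R. Iglesias and M. Natale. A fast Fourier transform for the Johnson graph. arXiv:1912.09243, 2019.
\bibitem{kl} E. Kaltofen and Y. N. Lakshman. Improved sparse multivariate polynomial interpolation algorithms. \emph{ISSAC}, 1988.
\bibitem{kornyak} V. V. Kornyak. An algorithm to decompose permutation representations of finite groups: polynomial algebra approach. arXiv:1801.09786, 2018.
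\bibitem{mor} D. K. Maslen, M. E. Orrison, and D. N. Rockmore. Computing isotypic projections with the Lanczos iteration. \emph{SIAM J. Matrix Anal. Appl.} 25, 2003.
\bibitem{mathias} R. Mathias. Quadratic residual bounds for the Hermitian eigenvalue problem. \emph{SIAM J. Matrix Anal. Appl.} 19, 1998.
\bibitem{meckes} E. Meckes and M. Meckes. Spectral measures of powers of random matrices. \emph{Electron. Commun. Probab.} 18, 2013.
\bibitem{murota} K. Murota, Y. Kanno, M. Kojima, and S. Kojima. A numerical algorithm for block-diagonal decomposition of matrix $*$-algebras with application to semidefinite programming. \emph{Japan J. Indust. Appl. Math.} 27, 2010.
\bibitem{openai} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
\bibitem{pan} V. Y. Pan. Univariate polynomials: nearly optimal algorithms for numerical factorization and root-finding. \emph{J. Symbolic Comput.} 33, 2002.
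\bibitem{rv} E. Rozenman and S. Vadhan. Derandomized squaring of graphs. \emph{RANDOM}, 2005.
\bibitem{shah} R. Shah. Fast Hermitian diagonalization with nearly optimal precision. arXiv:2408.09880, 2024.
\bibitem{sw} P. von Soosten and S. Warzel. Random characteristics for Wigner matrices. \emph{Electron. Commun. Probab.} 24, 2019.
\bibitem{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{umans} C. Umans. Fast generalized DFTs for all finite groups. \emph{FOCS}, 2019.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{wall} M. R. Wall and D. Neuhauser. Extraction, through filter-diagonalization, of general quantum eigenvalues or classical normal mode frequencies from a small number of residues or a short-time segment of a signal. I. \emph{J. Chem. Phys.} 102, 1995.
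\bibitem{wegner} F. Wegner. Bounds on the density of states in disordered systems. \emph{Z. Phys. B} 44, 1981.
\end{thebibliography}
\end{document}
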